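\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bO}{\mathcal O}
\newcommand{\CV}{\mathcal{CV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Online generalized Nash equilibrium learning in multi-cluster games with delays: A counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Liu, Wen, Fang, Huang and Chen (arXiv:2407.03578), which bounds the regret and the constraint violation of a delay-tolerant algorithm for online multi-cluster games. That theorem is false as stated, so it has no proof at full strength. Specifically, the dual variables of the algorithm never leave zero, and in a static two-agent game both metrics equal $2T$ after $T$ rounds. A corrected theorem is then given a short, self-contained proof. For the original algorithm, it yields the claimed regret bound whenever the claimed violation bound holds or the coupled constraints are inactive. For a variant with an exact penalty, it yields the claimed regret bound under the original assumptions, together with sublinear violation of the coupled constraints. In both cases, three of the six terms in the regret exponent are removed and a fourth is reduced. Finally, it is shown that no algorithm attains the claimed violation bound, and that the corrected violation rate is optimal over a range of delay parameters.
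\end{abstract}

\section{Introduction}

In a multi-cluster game, agents cooperate inside their clusters while the clusters compete under shared constraints. In the online version, the costs and constraints change at every round, and the agents try to follow a moving generalized Nash equilibrium (GNE) by talking to their neighbors. Distributed online GNE learning is studied in \cite{Lu} without feedback delays, and in \cite{Meng,PLiu} with delays. For multi-cluster games with heterogeneous time-varying delays, a primal-dual algorithm called DODTA is proposed in \cite{Liu}. Theorem 1 of \cite{Liu}, which is derived from five lemmas, asserts bounds on its regret and constraint violation. No other proof or correction of that theorem is known to the author.

The aim of this work was to prove that theorem more simply. This aim cannot be met as posed, because both of its bounds are false. The present paper therefore disproves the theorem and gives a simple proof of a corrected version. All comments refer to the July 2024 arXiv version of \cite{Liu}.

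The tools come from earlier work. Telescoping against a moving comparator is due to \cite{Zink}, and summing the gradients that arrive in a round is due to \cite{QK}. The passage from strong monotonicity to regret follows \cite{Lu,Liu}. The drift of the comparator during a delay is bounded through the maximum delay in \cite{Wan}, and through the maximum backlog in \cite{Liu}; see also \cite{Qiu} for unconstrained problems. Here long and short delays are treated separately, which is the skipping idea of \cite{Thune} used only in the analysis. Exact penalties are classical \cite{Zang} and are applied to time-varying constraints in \cite{Leith}, while a smooth penalty replaces the dual variables of offline games in \cite{Tat}. Treating relayed messages as delayed feedback is also standard \cite{Hsieh}.

There are three contributions. First, an exactly solvable counterexample is given. Second, a single inequality is proved that covers both DODTA and a penalized repair. Its closest predecessor is \cite[Lemma 5]{Liu}. The proof is shorter because it telescopes the errors of the actual decisions instead of their cluster averages, and handles all delays by one change of summation index. No dual estimates, projection residuals or expansions in matrix powers are needed. Third, a lower bound shows that the violation rate has to be weakened.

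Section \ref{sec.form} fixes the model. Section \ref{sec.alg} describes DODTA, the claim made for it, and the repair. The results are stated in Section \ref{sec.main}, the counterexamples are worked out in Section \ref{sec.ex}, and Section \ref{sec.con} concludes. The remaining proofs are in the Appendix.

\textbf{Notation}. Write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\mathcal P_{\bm\Omega}$ is the projection onto $\bm\Omega$, $[\cdot]_+$ is the componentwise positive part, and $\bm 1$ is the all-ones vector. The relation $A=\bO(B)$ means $|A|\le CB$ with $C$ independent of $T$ and of the round indices.

\section{Problem Formulation}\label{sec.form}

The model is that of \cite{Liu}, with the agents numbered by a single index. The set $[n]$ is partitioned into $N$ clusters. At round $t\in[T]$, agent $k$ picks $x_{k,t}$ in a nonempty compact interval $\Omega_k\subseteq[-R,R]$ that is common to its cluster. Let $x_t=(x_{k,t})_{k\in[n]}$ and $\bm\Omega=\prod_k\Omega_k$. Let $\mathcal C$ be the subspace of vectors that are constant on every cluster, and let $\bar v$ be the orthogonal projection of $v$ onto $\mathcal C$.

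The cost $f_k^t(x)$ of agent $k$ depends on $x_k$ and on the decisions outside its cluster. Each cluster minimizes the sum of its members' costs, and the joint feasible set is
\[
\chi^t=\{x\in\bm\Omega\cap\mathcal C: g^t(x)\le 0\},\quad g^t(x)=\sum_{k=1}^n g_k^t(x_k),
\]
where $g_k^t:\mathbb R\to\mathbb R^m$. Put $F_{k,t}=\partial f_k^t/\partial x_k$ and $F_t=(F_{k,t})_{k\in[n]}$.

\begin{definition}
\textbf{(vGNE)} A point $x_t^*\in\chi^t$ is a variational GNE if $\ip{F_t(x_t^*)}{x-x_t^*}\ge0$ for all $x\in\chi^t$.
\end{definition}

\begin{assumption}\label{a1}
\textbf{(Convexity)} Each $f_k^t$ and each component of $g_k^t$ is convex and differentiable in $x_k$, and $\chi^t$ satisfies Slater's condition. On $\bm\Omega$, these functions are uniformly bounded, $|F_{k,t}|\le G$ and $\|\nabla g_k^t\|\le G$.
\end{assumption}

Since $x_t^*$ minimizes $\ip{F_t(x_t^*)}{\cdot}$ over $\chi^t$, Slater's condition provides a Lagrange multiplier $\mu_t^*\ge0$ with
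\begin{equation}\label{kkt}
\ip{F_t(x_t^*)}{x-x_t^*}+\ip{\mu_t^*}{g^t(x)}\ge0,\quad x\in\bm\Omega\cap\mathcal C.
\end{equation}
As in \cite[Appendix E]{Liu}, Assumption \ref{a1} is understood uniformly in time, so that $\|\mu_t^*\|\le\vartheta$ for a constant $\vartheta$. For instance, inserting Slater points with $g^t\le-\varepsilon\bm1$ into (\ref{kkt}) gives $\vartheta=2nGR/\varepsilon$. If $g^t(x_t^*)<0$ for all $t$, inserting $x_t^*$ gives $\vartheta=0$.

\begin{assumption}\label{a2}
\textbf{(Strong monotonicity)} For some $\sigma>0$, $\ip{F_t(v)-F_t(w)}{v-w}\ge\sigma\|v-w\|^2$ on $\bm\Omega$.
\end{assumption}

\begin{assumption}\label{a3}
\textbf{(Smoothness)} $|F_{k,t}(v)-F_{k,t}(w)|\le l\|v-w\|$ for all $v,w\in\mathbb R^n$ with $v_k,w_k\in\Omega_k$.
\end{assumption}

\begin{assumption}\label{a4}
\textbf{(Network)} The graph of all agents and the graph of each cluster $i$ are undirected and connected. Their mixing matrices $W$ and $W_i$ are doubly stochastic, with positive entries exactly on the diagonal and on the edges.
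\end{assumption}

Agent $k$ learns $f_k^s$ and $g_k^s$ at time $s+\tau_{k,s}>s$. It can use them in the update that ends round $r_k(s)=\lceil s+\tau_{k,s}\rceil-1$, so that $0\le r_k(s)-s<\tau_{k,s}$. The arrivals and the backlog at round $t$ are
\[
\mathcal S_{k,t}=\{s:r_k(s)=t\},\quad \mathcal U_{k,t}=\{s\le t:r_k(s)>t\}.
\]

\begin{assumption}\label{a5}
\textbf{(Delays and variation)} There are $c>0$, $u,\phi\in[0,1)$ and $\tau\in[1,2-\phi)$ such that $|\mathcal S_{k,t}|\le c$ and $|\mathcal U_{k,t}|=\bO(T^u)$ for all $k\in[n]$, $t\in[T]$, and
\[
\sum_{s:\,r_k(s)\le T}\tau_{k,s}=\bO(T^\tau),\quad \sum_{t=1}^T\|x_{t+1}^*-x_t^*\|=\bO(T^\phi).
\]
\end{assumption}

\begin{remark}
These are Assumptions 1--5 and 8--10 of \cite{Liu}. Its Assumption 6 asks that every agent receive some feedback by time $T$, and its Assumption 7 holds for all constant step sizes in $(0,1]$. Neither is needed below, and the counterexamples respect both.
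\end{remark}

The regret and the constraint violation of \cite{Liu} are
\begin{align*}
\mathcal R(T)&=\sum_{t=1}^T\sum_{k=1}^n\big(f_k^t(x_{k,t},x^*_{-k,t})-f_k^t(x_t^*)\big),\\
\CV(T)&=\Big\|\sum_{t=1}^T\sum_{k=1}^n[g_k^t(x_{k,t})]_+\Big\|,
\end{align*}
where $x^*_{-k,t}$ lists the entries of $x_t^*$ other than the $k$th. The second metric can charge feasible points, since $g^t\le0$ does not force $g_k^t\le0$. Let $\CV^*(T)$ be its value along the equilibria $x_t^*$. The violation of the coupled constraint itself is
\[
\CV_\Sigma(T)=\sum_{t=1}^Th_t,\qquad h_t=\|[g^t(x_t)]_+\|.
\]
Since $[g^t]_+\le\sum_k[g_k^t]_+$, passing through the $1$-norm gives
\begin{equation}\label{cvcomp}
\CV_\Sigma(T)\le\sqrt m\,\CV(T).
\end{equation}

\section{Algorithm Development}\label{sec.alg}

Agent $k$ holds an estimate $\bm x_{k,t}=(\bm x_{k,t}^j)_{j\in[n]}$ of $x_t$, with $\bm x_{k,t}^k=x_{k,t}$. The initial values are arbitrary but fixed, with $x_1\in\bm\Omega$. Given a direction $y_t=(y_{k,t})_{k\in[n]}$ and $\widehat W=\mathrm{diag}(W_1,\dots,W_N)$, the updates are
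\begin{align}
\bm x_{k,t+1}^j&=\sum_{k'=1}^n[W]_{kk'}\,\bm x_{k',t}^j,\quad j\ne k,\label{est}\\
x_{t+1}&=\mathcal P_{\bm\Omega}\big(\widehat W(x_t-\alpha y_t)\big).\label{dec}
\end{align}

DODTA \cite[Algorithm 1]{Liu} starts from $\mu_{k,1}=z_{k,1}=0$ and uses
\begin{align}
y_{k,t}&=\sum_{s\in\mathcal S_{k,t}}\big(F_{k,s}(\bm x_{k,t})+\mu_{k,t}^\top\nabla[g_k^s(x_{k,t})]_+\big),\label{yold}\\
z_{k,t+1}&=z_{k,t}-\beta\sum_j[W]_{kj}(\mu_{k,t}-\mu_{j,t}),\label{z}\\
\mu_{k,t+1}&=\Big[\mu_{k,t}+\gamma\sum_j[W]_{kj}(z_{k,t}-z_{j,t})\nonumber\\
&\qquad-\gamma\,4^{t-T}\sum_{s\in\mathcal S_{k,t}}[g_k^s(x_{k,t})]_+\Big]_+,\label{mu}
\end{align}
where $\nabla[g]_+$ equals $\nabla g$ in the components with $g\ge0$ and is zero in the others. Let $(\alpha,\beta,\gamma)=(T^{-a_1},T^{-a_2},T^{-a_3})$ with $0<a_1<1-\phi$ and $0<a_2<1<a_3<2$. Then \cite[Theorem 1]{Liu} claims that
\begin{equation}\label{claim}
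\mathcal R(T)=\bO(T^{\kappa}),\qquad \CV(T)=\bO(T^{\kappa'}),
\end{equation}
where
\begin{align*}
2\kappa=\max\{&1+u+\phi,\ 1+a_1+\phi,\ 1+\tau-a_1,\\
&3+a_2-a_3,\ 4+2a_2-a_1-2a_3,\\
&2+\tau+a_2-a_1-a_3\},\\
\kappa'=\max\{&1+a_2-\tfrac32a_3,\ \tfrac12-a_3\}<\tfrac12.
\end{align*}

The repair drops (\ref{z}) and (\ref{mu}) and penalizes $\|[g^s]_+\|$ with a fixed weight $\rho\ge0$. Define
\[
\nu_s=[g^s(x_s)]_+/h_s,\qquad p_{k,s}=\nu_s^\top\nabla g_k^s(x_{k,s}),
\]
with $\nu_s=0$ if $h_s=0$. To compute $\nu_s$, the agents relay the values $g_k^s(x_{k,s})$ as they become known. The network has diameter less than $n$, so every agent holds all $n$ values by round
\[
r_0(s)=n+\max_{k\in[n]}r_k(s).
\]
Thus the penalty is one more stream of delayed feedback. Its arrival sets $\mathcal S_{0,t}=\{s:r_0(s)=t\}\subseteq\bigcup_k\mathcal S_{k,t-n}$ have at most $nc$ elements. The new direction is
\begin{equation}\label{ynew}
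y_{k,t}=\sum_{s\in\mathcal S_{k,t}}F_{k,s}(\bm x_{k,t})+\rho\sum_{s\in\mathcal S_{0,t}}p_{k,s}.
\end{equation}

\begin{algorithm}
\caption{Penalized DODTA, as run by agent $k$}\label{alg}
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Play $x_{k,t}$ and collect $f_k^s,g_k^s$ for $s\in\mathcal S_{k,t}$.
\item Send $(k,s,t,g_k^s(x_{k,s}))$, $s\in\mathcal S_{k,t}$, to the neighbors, and forward each newly received message once.
\item Form $y_{k,t}$ by (\ref{ynew}).
\item Carry out (\ref{est}) and (\ref{dec}) with the neighbors.
\end{enumerate}
\textbf{end for}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg} communicates only along edges. It has two costs. Each agent forwards up to $nc$ vectors of constraint values per round, and an upper bound on $\vartheta$ is needed to choose $\rho$.
\end{remark}

\section{Main Results}\label{sec.main}

The first lemma shows that DODTA ignores the coupled constraints.

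\begin{lemma}\label{l0}
In DODTA, $\mu_{k,t}=z_{k,t}=0$ for all $k$ and $t$. Hence its decisions are those of Algorithm \ref{alg} with $\rho=0$.
\end{lemma}
\begin{IEEEproof}
These variables vanish at $t=1$. If they vanish at round $t$, then (\ref{z}) gives $z_{k,t+1}=0$, and (\ref{mu}) makes $\mu_{k,t+1}$ the positive part of a nonpositive vector.
\end{IEEEproof}

It is therefore enough to analyze Algorithm \ref{alg}. For the rest of this section, let Assumptions \ref{a1}--\ref{a5} hold, fix $\rho\ge0$, let $\alpha=T^{-a_1}$ with $0<a_1<1$, and put
\[
b=\max\{u,\ a_1+\phi,\ \tau-a_1\}.
\]
Note that $b\ge(\tau+\phi)/2\ge1/2$ and $(1+b)/2\le\kappa$. The next two lemmas deal with the network and with the delays, respectively.

\begin{lemma}\label{l1}
The quantities $F_{k,s}(\bm x_{k,t})$, $p_{k,s}$ and $\|y_t\|$ are $\bO(1)$. Moreover, there is $q\in(0,1)$ such that, for $s\le t\le T$,
\begin{align*}
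\|x_t-\bar x_t\|&=\bO(q^t+\alpha),\\
\|\bm x_{k,t}-x_s\|&=\bO\big(q^s+\alpha(t-s+1)\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{lemma}\label{l2}
For $j\in\{0,\dots,n\}$, let $\mathcal A_j=\{s:r_j(s)\le T\}\subseteq[T]$. Then $T-|\mathcal A_j|=\bO(T^u)$ and, for every $k\in[n]$,
\[
\sum_{s\in\mathcal A_j}\big(\|\bm x_{k,r_j(s)}-x_s\|+\|x^*_{r_j(s)}-x_s^*\|\big)=\bO(T^b).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{theorem}\label{t1}
There is a constant $C$, independent of $T$, such that Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\sigma\sum_{t=1}^T\|x_t-x_t^*\|^2+(\rho-\vartheta)\,\CV_\Sigma(T)\le C\,T^b.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

By the gradient bounds and the Cauchy--Schwarz inequality, both $|\mathcal R(T)|$ and $|\CV(T)-\CV^*(T)|$ are at most
\begin{equation}\label{cs}
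G\sum_{t,k}|x_{k,t}-x^*_{k,t}|\le G\Big(nT\sum_{t=1}^T\|x_t-x_t^*\|^2\Big)^{1/2}.
\end{equation}

\begin{corollary}\label{c1}
\textbf{(Original algorithm)} DODTA satisfies
\[
\mathcal R(T)=\bO\Big(T^{\frac{1+b}2}+\sqrt{\vartheta\,T\,\CV(T)}\Big).
\]
In particular, the first bound in (\ref{claim}) holds, even with exponent $(1+b)/2$, whenever the second bound holds or $\vartheta=0$.
\end{corollary}
\begin{IEEEproof}
By Lemma \ref{l0}, (\ref{main}) applies with $\rho=0$. Combine it with (\ref{cvcomp}) and (\ref{cs}), and recall that $\kappa'<1/2\le b$.
\end{IEEEproof}

\begin{corollary}\label{c2}
\textbf{(Repaired algorithm)} If $\rho>\vartheta$, Algorithm \ref{alg} satisfies
\begin{gather*}
\mathcal R(T)=\bO\big(T^{\frac{1+b}2}\big),\qquad \CV_\Sigma(T)=\bO(T^b),\\
\CV(T)=\CV^*(T)+\bO\big(T^{\frac{1+b}2}\big).
\end{gather*}
In particular, it satisfies the first bound in (\ref{claim}).
\end{corollary}
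\begin{IEEEproof}
Both terms on the left of (\ref{main}) are nonnegative, so each is $\bO(T^b)$. Now apply (\ref{cs}).
\end{IEEEproof}

\begin{remark}\label{rrate}
The choice $a_1=(\tau-\phi)/2$ lies in $(0,1-\phi)$ and gives $b=\max\{u,(\tau+\phi)/2\}<1$. So the regret and $\CV_\Sigma$ can always be made sublinear, without the condition $u+\phi<1$ that $\kappa<1$ requires. For the values $(u,\phi,\tau)=(\frac14,\frac1{16},1)$ of \cite[Corollary 1]{Liu}, the regret is $\bO(T^{29/32})$ with $a_1=\frac34$, as claimed there, and $\bO(T^{49/64})$ with $a_1=\frac{15}{32}$.
\end{remark}

The last theorem shows that the algorithm, the violation metric and the violation rate in (\ref{claim}) all have to be changed.

\begin{theorem}\label{t2}
Fix any admissible $u,\phi,\tau$. Among the games satisfying all assumptions of \cite{Liu}, the following hold.
\begin{enumerate}
\item[(a)] In one game, DODTA started at zero has $\mathcal R(T)=\CV(T)=\CV_\Sigma(T)=2T$, although $\CV^*(T)=0$. Hence the second bound in (\ref{claim}) is false for every choice of step sizes, and the first is false whenever $\kappa<1$.
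\item[(b)] In another game, $\CV(T)=T$ for every algorithm.
\item[(c)] For every deterministic online algorithm and all large $T$, some game, with constants independent of $T$, forces
\[
\CV_\Sigma(T)\ge\tfrac14\,T^{\max\{u,\ \min\{u+\phi,\,(\tau+\phi)/2\}\}}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec.ex}.
\end{IEEEproof}

When $u\ge(\tau-\phi)/2$, the exponent in (c) equals the value of $b$ in Remark \ref{rrate}. In this range, the bound on $\CV_\Sigma$ in Corollary \ref{c2} is optimal.

\begin{remark}
The proof in \cite{Liu} fails in its Appendix F. There, the nonpositive vector $\mu=-\frac1n\sum_{t,k}[g_k^t(x_{k,t})]_+$ is substituted into \cite[Lemma 3]{Liu}, which is established only for $\mu\ge0$. The resulting violation bound is then used to derive the regret bound.
\end{remark}

\section{Analytical Examples}\label{sec.ex}

All examples have two clusters of one agent each, $\bm\Omega=[-2,2]^2$, $m=1$ and $W=\frac12\bm1\bm1^\top$.

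\emph{Example 1 (part (a)).} Let all $\tau_{k,s}=1$, which is the delay-free case. For all $t$, let
\[
f_k^t(x)=2x_k^2-3x_1x_2,\qquad g_k^t(x_k)=1-x_k.
\]
Then $F_t(x)=(4x_1-3x_2,\,4x_2-3x_1)$, so $\sigma=1$ and $l=5$. The coupled constraint is $x_1+x_2\ge2$, with Slater point $(\frac32,\frac32)$. Since $F_t(1,1)=(1,1)$, the vGNE is $x_t^*=(1,1)$, with $\mu_t^*=1$ and $\CV^*(T)=0$. The backlog and the path length are zero and the total delay is $T$, so all assumptions hold.

Start all decisions and estimates at $0$. Since $F_t(0)=0$, Lemma \ref{l0} shows that they stay there. In each round, each agent has regret $0-(2-3)=1$ and constraint value $1$. This proves (a).

\begin{remark}
Another starting point does not help. By Lemma \ref{l0}, the iterates are unchanged if each $g_k^t$ is replaced by $-1$. That game has vGNE $0$ and $\vartheta=0$, so Theorem \ref{t1} with $u=\phi=0$ and $\tau=1$ gives $\sum_t\|x_t\|=o(T)$. Hence $\mathcal R(T)$ and $\CV(T)$ in Example 1 are $2T+o(T)$ from any initial decisions and estimates.

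Reversing the sign of the last term in (\ref{mu}) does not help either. Let $M_t$ be the largest of all $|\mu_{k,t}|$ and $|z_{k,t}|$, and let $E_t=\max_{j,k}|\bm x^j_{k,t}|$. With either sign,
\[
M_{t+1}\le3M_t+3\cdot4^{t-T},\quad E_{t+1}\le(1+7\alpha)E_t+\alpha M_t.
\]
For the zero start and $\alpha\le1/7$, induction gives $M_t\le3\cdot4^{t-T}$ and $E_t\le4^{t-T}$. Both metrics are then $2T+\bO(1)$.
\end{remark}

\emph{Example 2 (part (b)).} Keep the costs and delays of Example 1, and take $g_1^t\equiv1$ and $g_2^t\equiv-2$. Every point of $\bm\Omega$ is strictly feasible, yet $\CV(T)=T$ whatever is played.

\emph{Example 3 (part (c)).} This is a block construction of the kind used for delayed regret in \cite{WO,Wan}. Let
\[
f_k^t(x)=x_k^2,\quad g_1^t(x_1)=1-\xi_tx_1,\quad g_2^t\equiv0,
\]
with $\xi_t\in\{-1,1\}$. Then $x_t^*=(\xi_t,0)$ and $\mu_t^*=2$. The game opens with $M$ blocks of $L$ rounds. In each block, $\xi_t$ is constant and all delays are at least $L$. After the blocks, $\xi_t$ stays fixed and all delays equal $1$.

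No feedback from a block arrives before the block ends, so the decisions in it do not depend on its sign. Since $[1-x]_++[1+x]_+\ge2$, one of the two signs gives the block a violation of at least $L$. Choosing the signs successively forces $\CV_\Sigma(T)\ge ML$.

First take $M=\lfloor T^\phi\rfloor$ and $L=\lfloor T^{\min\{u,(\tau-\phi)/2\}}\rfloor$, with delay $L$ in the blocks. Then $|\mathcal S_{k,t}|\le2$, the backlog is at most $L$, the path length is at most $2M$, and the total delay is at most $ML^2+T\le2T^\tau$. Next take $M=1$ and $L=\lfloor T^u\rfloor$, with delay $T+1$ in the block. Its feedback does not arrive within the horizon, so the backlog is at most $L$ and the total delay in Assumption \ref{a5} is at most $T$. In both cases $ML=o(T)$ and all assumptions hold for large $T$. The larger value of $ML$ gives (c).

\section{Conclusion}\label{sec.con}

The guarantee claimed for DODTA fails because its multipliers never move. One short inequality gives a valid regret bound for that algorithm. It also shows that an exact penalty restores the claimed regret rate, with sublinear violation of the coupled constraints. The optimal violation rate for $u<(\tau-\phi)/2$ and the optimal regret rate are not determined here.

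\appendices

\section{Proof of Lemma \ref{l1}}

By (\ref{est}), every estimate stays in the convex hull of $[-R,R]$ and the initial estimates. Thus $|F_{k,s}(\bm x_{k,t})|\le G+l\|\bm x_{k,t}-x_t\|=\bO(1)$. Also $|p_{k,s}|\le G$, and (\ref{ynew}) has at most $c+nc$ terms, so $\|y_t\|=\bO(1)$.

Let $A$ be $W$ or one of the $W_i$. Jensen's inequality gives
\[
\|Av\|^2\le\sum_{k,j}[A]_{kj}v_j^2=\|v\|^2.
\]
Equality forces $v$ to agree across every edge, and hence to be constant. By compactness of the unit sphere, there is $\lambda\in(0,1)$ such that $\|\widehat Wv\|\le\lambda\|v\|$ whenever $\bar v=0$, and $\|Wv\|\le\lambda\|v\|$ whenever $v$ has a zero entry.

Let $d_t=\|x_t-\bar x_t\|$, the distance from $x_t$ to $\mathcal C$, and let $v=x_t-\alpha y_t$. Since $\widehat W\bar v=\bar v$, $\mathcal P_{\bm\Omega}(\bar v)\in\mathcal C$ and $\mathcal P_{\bm\Omega}$ is nonexpansive,
\begin{align*}
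d_{t+1}&\le\|\widehat W(v-\bar v)\|\le\lambda d_t+\bO(\alpha),\\
\|x_{t+1}-x_t\|&\le\|\widehat Wv-x_t\|\le2d_t+\bO(\alpha).
\end{align*}
Hence $d_t$ and $\|x_{t+1}-x_t\|$ are $\bO(\lambda^t+\alpha)$.

Fix $j$. The vector $w_t=(\bm x^j_{k,t}-x_{j,t})_{k\in[n]}$ has $j$th entry zero. By (\ref{est}), $w_{t+1}$ agrees with $Ww_t-(x_{j,t+1}-x_{j,t})\bm1$ in all other entries. Therefore
\[
\|w_{t+1}\|\le\lambda\|w_t\|+\bO(\lambda^t+\alpha),
\]
and $\|w_t\|=\bO(t\lambda^t+\alpha)$. For a fixed $q\in(\lambda,1)$, this gives $\|\bm x_{k,t}-x_t\|=\bO(q^t+\alpha)$. Adding the lengths of the $t-s$ steps from $x_s$ to $x_t$ proves the last assertion. \hfill$\blacksquare$

\section{Proof of Lemma \ref{l2}}

First,
\begin{equation}\label{sched}
T-|\mathcal A_j|=\bO(T^u),\quad\sum_{s\in\mathcal A_j}(r_j(s)-s)=\bO(T^\tau).
\end{equation}
For $j\ge1$, this follows from Assumption \ref{a5}. For $j=0$, a round in $[T]\setminus\mathcal A_0$ belongs to some $\mathcal U_{k,T}$ or to some $\mathcal S_{k,t}$ with $T-n<t\le T$, which gives the first bound. The second follows from $\mathcal A_0\subseteq\bigcap_k\mathcal A_k$, $r_0(s)-s\le n+\sum_k(r_k(s)-s)$ and $\tau\ge1$.

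By Lemma \ref{l1} and (\ref{sched}), the terms $\|\bm x_{k,r_j(s)}-x_s\|$ sum to $\bO(1+\alpha T^\tau)=\bO(T^b)$.

For the terms $\|x^*_{r_j(s)}-x_s^*\|$, split according to the lag $r_j(s)-s$. By (\ref{sched}), only $\bO(\alpha T^\tau)$ rounds have lag above $1/\alpha$, and each contributes $\bO(1)$. For the other rounds, use
\[
\|x^*_{r_j(s)}-x_s^*\|\le\sum_{t=s}^{r_j(s)-1}\|x^*_{t+1}-x_t^*\|.
\]
A given $t$ occurs on the right only if $t+1-1/\alpha\le s\le t$, hence at most $1/\alpha$ times. The total is $\bO(\alpha T^\tau+T^\phi/\alpha)=\bO(T^b)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t1}}

Put $e_t=x_t-x_t^*$ and $p_t=(p_{k,t})_{k\in[n]}$.

\emph{Step 1: Telescoping.} The maps $\widehat W$ and $\mathcal P_{\bm\Omega}$ are nonexpansive and fix $x_t^*$, so $\|x_{t+1}-x_t^*\|\le\|e_t-\alpha y_t\|$. Since $\bm\Omega$ and $y_t$ are bounded,
\[
\|e_{t+1}\|^2\le\|e_t\|^2-2\alpha\ip{y_t}{e_t}+\bO\big(\alpha^2+\|x^*_{t+1}-x_t^*\|\big).
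\]
Summing over $t$ and dividing by $2\alpha$ gives
\begin{equation}\label{s1}
\sum_{t=1}^T\ip{y_t}{e_t}\le\bO\big(\alpha T+T^\phi/\alpha\big)=\bO(T^b).
\end{equation}

\emph{Step 2: Removing the delays.} Index each term of (\ref{ynew}) by its round of origin:
\begin{align*}
\sum_{t=1}^T\ip{y_t}{e_t}={}&\sum_{k=1}^n\sum_{s\in\mathcal A_k}F_{k,s}(\bm x_{k,r_k(s)})\,e_{k,r_k(s)}\\
&+\rho\sum_{k=1}^n\sum_{s\in\mathcal A_0}p_{k,s}\,e_{k,r_0(s)}.
\end{align*}
All factors are bounded. By Assumption \ref{a3} and $\bm x^k_{k,t}=x_{k,t}$,
\begin{gather*}
|F_{k,s}(\bm x_{k,t})-F_{k,s}(x_s)|\le l\|\bm x_{k,t}-x_s\|,\\
|e_{k,t}-e_{k,s}|\le\|\bm x_{k,t}-x_s\|+\|x_t^*-x_s^*\|.
\end{gather*}
By Lemma \ref{l2}, replacing the summands by $F_{k,s}(x_s)e_{k,s}$ and $p_{k,s}e_{k,s}$ therefore costs $\bO(T^b)$, and extending the sums to all $s\in[T]$ costs $\bO(T^u)$. So (\ref{s1}) becomes
\begin{equation}\label{s2}
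\sum_{t=1}^T\ip{F_t(x_t)+\rho p_t}{e_t}\le\bO(T^b).
\end{equation}

\emph{Step 3: Bounding each term from below.} The vector $p_t$ is the gradient at $x_t$ of the convex function $\nu_t^\top g^t$. Since $\nu_t\ge0$ and $g^t(x_t^*)\le0$,
\[
\ip{p_t}{e_t}\ge\nu_t^\top\big(g^t(x_t)-g^t(x_t^*)\big)\ge h_t.
\]
Apply (\ref{kkt}) at $\bar x_t\in\bm\Omega\cap\mathcal C$. Its left side is Lipschitz on $\bm\Omega$, uniformly in $t$, and $\ip{\mu_t^*}{g^t(x_t)}\le\vartheta h_t$. Hence
\[
\ip{F_t(x_t^*)}{e_t}\ge-\vartheta h_t-\bO(\|x_t-\bar x_t\|).
\]
Together with Assumption \ref{a2} and Lemma \ref{l1}, these bounds give
\[
\ip{F_t(x_t)+\rho p_t}{e_t}\ge\sigma\|e_t\|^2+(\rho-\vartheta)h_t-\bO(q^t+\alpha).
\]
The error terms sum to $\bO(1+\alpha T)=\bO(T^b)$, so (\ref{s2}) yields (\ref{main}). \hfill$\blacksquare$

\end{document}
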